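# A Level Framework for Minimax Optimization over General Dual Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\ell$-smooth minimax problems that are $\mu$-strongly convex in the primal variable and concave over a given compact convex dual set. The standard oracle complexity, of order $\ell D/\sqrt{\mu\epsilon}$, depends on this set only through its diameter $D$. Suppose that its sequential fat-shattering dimension is at most $(a/s)^p$ at every scale $s$, where $0<p\le2$. We give a deterministic level method that finds an $\epsilon$-saddle point with $\tilde{\mathcal O}\big(\ell/\mu+(\ell^2a^2/(\mu\epsilon))^{p/(p+2)}\big)$ evaluations of the objective and its gradient. The case $p=2$ gives the standard rate, while the simplex admits $\epsilon^{-1/3}$. We also prove a lower bound for deterministic algorithms on every dual set. It shows that the second term is necessary, up to a logarithm, whenever the power law is attained at the relevant scale. The improvement extends to nonconvex-concave problems, where the simplex admits $\tilde{\mathcal O}(\epsilon^{-8/3})$. All bounds count oracle calls, not arithmetic operations.

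## 1 Introduction

Many models in robust learning, game theory and resource allocation take the form

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$

where $f$ has an $\ell$-Lipschitz gradient, $\mathcal X$ is closed and convex, and $\mathcal Y\subset\mathbb R^m$ is compact and convex with diameter $D>0$. Our main subject is the strongly-convex-concave (SC-C) case, with modulus $\mu$ and condition number $\kappa=\ell/\mu$.

For this class, DIAG [2] obtained the rate $\tilde{\mathcal O}(\epsilon^{-1/2})$, and MINIMAX-APPA [3] improved the dependence on $\kappa$. The Catalyst framework of Yang, Zhang, Kiyavash and He [1] reached $\mathcal O(\ell D/\sqrt{\mu\epsilon}\cdot\log(1/\epsilon))$ with two loops. Optimal methods for strongly concave problems [5, 6] give the same leading order after dual regularization. This order cannot be improved on high-dimensional Euclidean balls [4].

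However, dual sets are often much thinner than a ball. The simplex is the usual example. For minimization, it was recently shown that such sets permit faster rates under Euclidean regularity, both for smooth objectives [7, 8, 9] and for Lipschitz objectives [10, 11]. One could run these methods on the dual function of (1), but every dual gradient would then cost about $\sqrt\kappa$ calls. For minimax problems, faster methods are known for matrix games [12] and for a low-dimensional dual block [13].

We therefore ask: *which rates does a given dual set permit for general SC-C objectives, and can they be reached without a multiplicative cost for the inner minimization?*

**Table 1:** Oracle complexity for general SC-C objectives, without logarithmic factors. The last row assumes (2).

| Algorithm | General $\mathcal Y$ | Simplex |
|---|---|---|
| DIAG [2] | $\ell^{3/2}D/(\mu\sqrt\epsilon)$ | $\ell^{3/2}/(\mu\sqrt\epsilon)$ |
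| Catalyst [1]; also [3], and [5, 6] with regularization | $\ell D/\sqrt{\mu\epsilon}$ | $(\ell^2/(\mu\epsilon))^{1/2}$ |
| This paper | $\kappa+(\ell^2a^2/(\mu\epsilon))^{p/(p+2)}$ | $\kappa+(\ell^2/(\mu\epsilon))^{1/3}$ |

We measure $\mathcal Y$ by its sequential fat-shattering dimension $\mathsf d(\mathcal Y,s)$. This is the number of times it can be split recursively by slabs of width $s$. Consider the condition

$$\mathsf d(\mathcal Y,s)\le(a/s)^p\quad\text{for all }s>0,\qquad 0<p\le2.\tag{2}$$

Every $\mathcal Y$ satisfies it with $p=2$ and $a=2D$. Our results are as follows.

(i) Under (2), we attain the last row of Table 1, with no dependence on dimension beyond that of $a$. For every $\mathcal Y$, the framework also attains $\mathcal O(\ell D/\sqrt{\mu\epsilon})$ plus an additive $\tilde{\mathcal O}(\sqrt\kappa)$.

(ii) For every $\mathcal Y$, we prove a deterministic lower bound in terms of the same quantity $\mathsf d$. It matches (i) up to logarithms when (2) is tight at the relevant scale and the additive $\kappa$ does not dominate. Every exponent of $1/\epsilon$ in $(0,1/2]$ occurs in this way.

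(iii) Under (2), a nonconvex-concave (NC-C) problem needs $\tilde{\mathcal O}(\epsilon^{-2-2p/(p+2)})$ calls for Moreau-envelope stationarity. On Euclidean balls the optimal deterministic order is $\epsilon^{-3}$ [14].

Below, $\|\cdot\|$ is the Euclidean norm, $B(c,r)$ is a closed ball, and $\Pi_K$ is the projection onto $K$. The Gaussian width is $w(K)=\mathbb E\max_{y\in K}\langle\xi,y\rangle$ with $\xi\sim N(0,I)$. Constants with subscript $p$ depend only on $p$.

## 2 A Level Framework for SC-C Minimax Optimization

We keep the assumptions of [1].

**Assumption 1** (SC-C). *On $\mathcal X\times\mathcal Y$, each $f(\cdot,y)$ is $\mu$-strongly convex and each $f(x,\cdot)$ is concave.*

**Assumption 2** (Lipschitz gradient). *Between any two feasible points $(x,y)$ and $(x',y')$, each of $\nabla_xf$ and $\nabla_yf$ changes in norm by at most $\ell(\|x-x'\|+\|y-y'\|)$.*

We take $\ell\ge\mu$. The algorithm knows $\mathcal X,\mathcal Y,\ell,\mu$, and one oracle call returns $f$ and $\nabla f$ at a feasible point. A pair $(\bar x,\bar y)$ is an $\epsilon$-saddle point if $\max_yf(\bar x,y)-\min_xf(x,\bar y)\le\epsilon$. The method has three components.

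**Certificates.** Let $F(x,y)=f(x,y)-\psi(y)$, where $\psi$ is a known continuous convex function on $\mathcal Y$. Unless stated otherwise, $\psi=0$. A call at $z=(x,y)$ gives the model

$$F_z(z')=f(z)+\langle\nabla f(z),z'-z\rangle+\tfrac\mu2\|x'-x\|^2-\psi(y'),\qquad z'=(x',y').$$

The assumptions imply

$$F_z(\cdot,y)\le F(\cdot,y),\quad F_z(x,\cdot)\ge F(x,\cdot),\quad |F_z(z')-F(z')|\le\ell(\|x'-x\|+\|y'-y\|)^2.\tag{3}$$

A *lower certificate* is a pair $(\bar y,P)$ with $P\le F(\cdot,\bar y)$ and $P-\frac\mu2\|\cdot\|^2$ affine. An *upper certificate* is a pair $(\bar x,Q)$ with $Q\ge F(\bar x,\cdot)$ and $Q+\psi$ affine. Their *spread* $\max_{\mathcal Y}Q-\min_{\mathcal X}P$ bounds the primal-dual gap of $F$ at $(\bar x,\bar y)$. One call at a starting point $z_0$ gives certificates of spread

$$\Delta_0\le\|\nabla_xf(z_0)\|^2/(2\mu)+D\|\nabla_yf(z_0)\|.$$

We use the following form of the minimax theorem:

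$(\star)$ If the maximum of finitely many convex functions is at least $c$ on a convex set, then some convex combination of them is at least $c$ on that set.

Convex combinations of certificates are certificates. Hence, if lower certificates satisfy $\bigcap_i\{P_i\le c\}=\emptyset$, they can be *merged* into one with $\min P\ge c$. Likewise, upper certificates with $\bigcap_i\{Q_i\ge c\}=\emptyset$ merge into one with $\max Q\le c$.

**Local probes.** A *probe* of radius $\rho$ at $z=(x,y)$ makes two calls. Put $B_x=\mathcal X\cap B(x,\rho)$ and $B_y=\mathcal Y\cap B(y,\rho)$. We query $z$, and then a saddle point $z^+=(x^+,y^+)$ of the separable function $F_z$ on $B_x\times B_y$. This yields certificates $(y^+,P^+)$ and $(x^+,Q^+)$, where $P^+=F_{z^+}(\cdot,y^+)$ and $Q^+=F_{z^+}(x^+,\cdot)$.

**Lemma 2.1.** *Every probe satisfies $\max_{B_y}Q^+\le\min_{B_x}P^++16\ell\rho^2$.*

**Choice of centers.** Consider the following game on a compact convex set $K$. In each round we name a point $c\in K$. An adversary replaces $K$ by a compact convex subset disjoint from $B(c,\delta)$. The *cutting number* $\mathsf M(K,\delta)$ is the least number of rounds within which we can force $K$ to be empty. A *$\delta$-center* is a first move of an optimal strategy. Any reply to it lowers $\mathsf M$ by at least one.

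**Lemma 2.2.** *$\mathsf M(K,\delta)$ is nondecreasing in $K$ and nonincreasing in $\delta$. If $K\subset B(o,r)$, then $\mathsf M(K,\delta)\le1+r^2/\delta^2$.*

---

**Algorithm 1** `One phase of the level method`

1. Input: certificates $(\bar y,P)$ and $(\bar x,Q)$ of spread at most $\Delta$, and an integer $k\ge1$.
2. Set $\Gamma=\Delta/(9k)$, $\rho=\sqrt{\Gamma/(16\ell)}$, $L_0=\min P$, $L_j=L_0+j\Gamma$ and $U=L_0+2\Delta/3$. Let $K=\{y\in\mathcal Y:Q(y)\ge U\}$.
3. **For** $j=0,\dots,3k-1$:
   - Set $S=\{x\in\mathcal X:P(x)\le L_{j+1}\}$.
   - **While** $S\ne\emptyset$:
     - If $K=\emptyset$, merge the certificates defining $K$ into $(\bar x,Q)$ and go to step 4.
     - Let $x$ be a $\rho$-center of $S$ and $v$ a $k\rho$-center of $K$. Probe at $(x,\ \bar y+(v-\bar y)/k)$ with radius $\rho$.
     - If $\min_{B_x}P^+>L_{j+1}$, intersect $S$ with $\{P^+\le L_{j+1}\}$. Otherwise intersect $K$ with $\{Q^+\ge U\}$.
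   - Merge the certificates defining $S$ into $(\bar y,P)$.
4. Output: the current certificates.

---

The full method runs phases with $\Delta_i=(3/4)^i\Delta_0$ while $\Delta_i>\epsilon$. Within a phase, the dual set $K$ is kept across all inner loops. Each probe is charged to only one player, so the primal and dual costs add.

Several ingredients come from earlier work. Level methods, including versions for saddle points, are due to [15]. Querying a convex combination with the incumbent follows accelerated level methods [16], and the probe is a trust-region form of Korpelevich's extragradient step. Exploiting thin sets through the choice of center is the idea of [8, 9, 11]. Stored planes and quadratics also appear in [13]. The link between sequential fat-shattering and Lipschitz minimization is due to [10], whose optimization lower bounds use the nonsequential dimension. Our contributions are the accounting in Algorithm 1, the rates for all $p\in(0,2]$, and a minimax lower bound in terms of the sequential dimension.

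## 3 Main Results

### 3.1 Convergence Analysis

We first bound the cost of a phase, then estimate the cutting number, and finally sum over phases. Proofs are in the appendices.

Call the unit ball $\mathcal B$ of a norm a *prox body* for $\mathcal Y$ if some continuous $\omega:\mathcal Y\to[0,1]$ is 1-strongly convex in that norm. The ball $B(0,D)$ is always a prox body, with $\omega(y)=\|y-y_0\|^2/(2D^2)$ for any $y_0\in\mathcal Y$.

**Theorem 3.1** (Phase complexity). *Under Assumptions 1 and 2, certificates of spread at most $\Delta$ can be improved to spread at most $3\Delta/4$ with either of the following numbers of calls:*

*(a) $\mathcal O\big(\kappa+\mathsf M(\mathcal Y,\delta)+\ell^2\delta^2/(\mu\Delta)\big)$, for any $\delta>0$;*

*(b) $\mathcal O(M+\sqrt{\kappa M})$, where $M=\mathsf M\big(\mathcal B,\sqrt{\Delta/(640\ell)}\big)$ and $\mathcal B$ is any prox body.*

We now define the sequential fat-shattering dimension [17] for linear functionals. Set $\mathsf d(\emptyset,s)=-1$, and let $\mathsf d(K,s)\ge0$ for nonempty $K$. For $j\ge0$, declare $\mathsf d(K,s)\ge j+1$ if there are a unit vector $u$ and a number $b$ such that both

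$$K\cap\{\langle u,\cdot\rangle\ge b\}\quad\text{and}\quad K\cap\{\langle u,\cdot\rangle\le b-s\}$$

have dimension at least $j$. Thus $\mathsf d(K,s)\ge d$ gives a complete binary tree of depth $d$ whose leaves are points of $K$. At each node, some unit vector separates the leaves below the two children by at least $s$. Since $\mathsf d(\mathcal Y,D)\ge1$, condition (2) forces $D\le a$.

**Proposition 3.2** (Cutting number). *Under (2), for all $\delta>0$,*
$$\mathsf M(\mathcal Y,\delta)\le1+C_p\,(a/\delta)^p\log^2(2+a/\delta).$$

**Theorem 3.3** (Total complexity). *Suppose Assumptions 1 and 2 hold, and let $\lambda=\log(2+\Delta_0/\epsilon)$. The level method deterministically finds an $\epsilon$-saddle point within the following numbers of calls.*

*(a) Under (2), with $R=\ell^2a^2/(\mu\epsilon)$,*
$$\mathcal O_p\Big(\kappa\lambda+R^{\frac p{p+2}}\log^2(2+R)\Big).$$

*(b) If both $\mathcal Y$ and a prox body for it satisfy (2),*
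$$\mathcal O_p\Big(\sqrt\kappa\,\lambda+\Big[\sqrt\kappa\,(\ell a^2/\epsilon)^{p/4}+R^{\frac p{p+2}}\Big]\log^2(2+R)\Big).$$

*(c) For every $\mathcal Y$, $\ \mathcal O\big(\sqrt\kappa\,\lambda+\ell D/\sqrt{\mu\epsilon}\big)$.*

**Remark 1.** Part (c) recovers the bound of [1] without the logarithm on its leading term. Parts (a) and (b) lower the exponent of $1/\epsilon$ whenever $p<2$. The target accuracy is used only to decide when to stop.

The next result applies to each dual set separately.

**Theorem 3.4** (Lower bound). *Let $\ell\ge\mu>0$, and let $d$ and $T$ be integers with $1\le d\le\mathsf d(\mathcal Y,s)$ and*
$$1\le T+1\le\frac d{3\log_2(9dD/s)}.$$
*For every deterministic algorithm making at most $T$ calls, there is a quadratic $f$ on $\mathbb R^{2d}\times\mathcal Y$ that satisfies Assumptions 1 and 2 and on which the output has gap at least $\ell^2s^2/(171\mu(T+1))$. For a prescribed starting point $(0,y_0)$, the instance can be chosen with $\Delta_0\le\ell^2D^2/\mu$.*

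**Corollary 3.5** (Sharpness). *Assume (2) and $R\ge1$. Suppose that $\mathsf d(\mathcal Y,s)\ge\theta(a/s)^p$ at $s=aR^{-1/(p+2)}$, for some $\theta\in(0,1]$. Then a deterministic algorithm that always finds an $\epsilon$-saddle point in $T$ calls has*
$$T+1=\Omega\big(\theta R^{\frac p{p+2}}/\log(2+R)\big).$$

**Remark 2.** For any $\mathcal Y$ and $p$, the least $a$ allowed in (2) is $\sup_s s\,\mathsf d(\mathcal Y,s)^{1/p}$. With this choice, the hypothesis of Corollary 3.5 holds with $\theta=1/2$ for at least one accuracy. The total complexity is determined up to logarithms when that hypothesis holds and $\kappa\le R^{p/(p+2)}$. We do not claim optimality outside this range or among randomized algorithms. Nor do we give an efficient procedure for computing centers.

### 3.2 Specific Dual Sets and Complexities

Condition (2) can be checked with covering numbers, as in [10].

**Lemma 3.6.** *If $N$ balls of radius $r$ cover $K$, then $\mathsf d(K,s)\le2\log_2N+4r^2/s^2$. In particular, let $0<p\le2$. If $2^{n-1}$ balls of radius $bn^{1/2-1/p}$ cover $K$ for every $n\ge1$, then $\mathsf d(K,s)\le30(b/s)^p$ for all $s$.*

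For the unit $\ell_p$ ball with $1\le p\le2$, the covering hypothesis holds with $b=C_p(\log2m)^{1/p-1/2}$ [18]. This also covers the simplex. For the ellipsoid $\{\sum_jj^{2\alpha}y_j^2\le1\}$ with $\alpha\ge0$, it holds with $p=2/(2\alpha+1)$ and $b=C_p$ [19].

**Table 2:** Complexity $n_\epsilon$ up to logarithmic factors, including $\log m$. The entries are both upper bounds and deterministic lower bounds when $\kappa\le n_\epsilon\le m-1$.

| $\mathcal Y$ | Exponent in (2) | $n_\epsilon$ |
|---|---|---|
| Simplex | $1$ | $(\ell^2/(\mu\epsilon))^{1/3}$ |
| $\ell_p$ ball, $1<p\le2$ | $p$ | $(\ell^2/(\mu\epsilon))^{p/(p+2)}$ |
| Ellipsoid | $2/(2\alpha+1)$ | $(\ell^2/(\mu\epsilon))^{1/(2\alpha+2)}$ |

For the lower bounds, let $n=\lceil n_\epsilon\rceil$. In each set, the first $n$ coordinates can take every value in $\{0,n^{-1/p}\}^n$. Theorem 3.4 therefore applies with $d=n$ and $s=n^{-1/p}$.

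Theorem 3.3(b) also applies to all three sets. The function $\omega$ is, respectively, the normalized negative entropy, $\frac12\|y\|_p^2$, or half the defining quadratic form. The prox bodies are $\sqrt{\log m}$ times the $\ell_1$ ball, $(p-1)^{-1/2}$ times the $\ell_p$ ball, and the ellipsoid itself.

## 4 Nonconvex-Concave Minimax Optimization

We now drop convexity in $x$. Let $g(x)=\max_{y\in\mathcal Y}f(x,y)$, and let $\varphi(x)=\min_{x'\in\mathcal X}\{g(x')+\ell\|x'-x\|^2\}$ be its Moreau envelope.

**Assumption 3.** *Each $f(x,\cdot)$ is concave, and $g(x_0)-\inf_{\mathcal X}g\le G$ for a known $G>0$.*

We use the proximal point wrapper of [1, Algorithm 2]. Put $\bar\epsilon=\epsilon^2/(16\ell)$ and $T=\lceil G/\bar\epsilon\rceil$. For $t<T$, run the level method from $(x_t,y_0)$ on $f(x,y)+\ell\|x-x_t\|^2$ to accuracy $\bar\epsilon$. Let $x_{t+1}$ be its primal output.

**Corollary 4.1.** *Under Assumptions 2 and 3 and condition (2), a uniformly chosen $\hat x\in\{x_0,\dots,x_{T-1}\}$ satisfies $\mathbb E\|\nabla\varphi(\hat x)\|^2\le\epsilon^2$. The number of calls is*
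$$\tilde{\mathcal O}_p\Big(\big(1+\ell G/\epsilon^2\big)\big(1+(\ell a/\epsilon)^{\frac{2p}{p+2}}\big)\Big),$$
*where the logarithms also involve $\|\nabla f(x_0,y_0)\|/\epsilon$.*

On the simplex this is $\tilde{\mathcal O}(\epsilon^{-8/3})$, compared with $\epsilon^{-3}$ in [1, 14]. We do not prove a matching lower bound in this setting.

## Appendix A: Analysis of the Level Method

**Proof of Lemma 2.1.** For $x'\in B_x$, two applications of (3) give
$$P^+(x')\ge F(x',y^+)-4\ell\rho^2\ge F_z(x',y^+)-8\ell\rho^2\ge F_z(z^+)-8\ell\rho^2.$$
In the same way, $Q^+\le F_z(z^+)+8\ell\rho^2$ on $B_y$. ∎

**Proof of Lemma 2.2.** Play $c=\Pi_Ko$. Every surviving $y$ has $\|y-o\|^2\ge\|c-o\|^2+\|y-c\|^2$. Thus $\operatorname{dist}(o,K)^2$ grows by more than $\delta^2$ in each round that leaves $K$ nonempty. This proves the bound.

A larger $\delta$ only restricts the adversary. Finally, let $\emptyset\ne K_1\subset K_2$, and let $c$ be a center of $K_2$. For $y\in K_1$ we have $\|y-c\|\ge\|y-\Pi_{K_1}c\|$. So every reply to $\Pi_{K_1}c$ in $K_1$ is a valid reply to $c$ in $K_2$. ∎

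**Proof of Theorem 3.1.**

*Progress.* Merging ensures $\min P\ge L_j$ at the start of iteration $j$. If $K$ becomes empty, the output has $\max Q\le U$. If all iterations finish, it has $\min P\ge L_0+\Delta/3$. In both cases the spread is at most $2\Delta/3$.

*Each probe is a round of one of the two games.* If $S$ is updated, it loses all of $B_x$. Otherwise Lemma 2.1 gives $Q^+\le L_j+2\Gamma$ on $B_y$. Moreover,
$$Q^+(\bar y)\ge F(x^+,\bar y)\ge P(x^+)\ge L_j.$$
For $v'\in\mathcal Y\cap B(v,k\rho)$, the point $\bar y+(v'-\bar y)/k$ lies in $B_y$. By concavity,
$$(1-1/k)L_j+Q^+(v')/k\le L_j+2\Gamma.$$
Hence $Q^+(v')\le L_j+2k\Gamma\le L_0+5\Delta/9<U$, and $K$ loses the ball $B(v,k\rho)$.

Let $K_0$ be the initial $K$, and let $S_j$ be the initial $S$ in iteration $j$. The number of probes is at most
$$\mathsf M(K_0,k\rho)+\sum_{j<3k}\mathsf M(S_j,\rho),\tag{4}$$
where $K_0\subset\{Q\ge\max Q-\Delta/3\}$ and $S_j\subset\{P\le\min P+\Gamma\}$ for the current $P$.

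*(a)* Take $k=\lceil144\ell\delta^2/\Delta\rceil$, so that $k\rho=\frac1{12}\sqrt{k\Delta/\ell}\ge\delta$. By strong convexity, $S_j$ lies in a ball of squared radius $2\Gamma/\mu=32\kappa\rho^2$. Lemma 2.2 bounds (4) by $\mathsf M(\mathcal Y,\delta)+3k(1+32\kappa)$, as required.

*(b)* Let $\eta=\Delta/20$ and $\psi=\eta\omega$. Certificates $P,Q$ for $f$ give certificates $P-\eta,\ Q-\psi$ for $F$, of spread at most $\Delta+\eta$. Run Algorithm 1 with this bound on $-F$, with the players exchanged. The argument for (4) still applies. It used only convexity-concavity, compactness of the level sets, and the symmetric relations (3).

The persistent set now belongs to $x$. By strong convexity and Lemma 2.2, it contributes at most $1+96\kappa/k$. Each restarted set lies in a translate of $\sqrt{2\Gamma/\eta}\,\mathcal B$. It contributes at most $\mathsf M(\mathcal B,\sqrt{\eta/(32\ell)})=M$. Choosing $k=\lceil\sqrt{\kappa/M}\rceil$ gives the stated cost.

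The output certificates $P',Q'$ for $F$ give certificates $P',\ Q'+\psi$ for $f$. Their spread is at most $\frac23(\Delta+\eta)+\eta=\frac34\Delta$. ∎

**Proof of Theorem 3.3.** There are $\mathcal O(\lambda)$ phases. For $q>0$, the sum of $\Delta_i^{-q}$ over them is $\mathcal O_q(\epsilon^{-q})$.

(a) Put $R_i=\ell^2a^2/(\mu\Delta_i)$ and $\delta=aR_i^{-1/(p+2)}$. Both $(a/\delta)^p$ and $\ell^2\delta^2/(\mu\Delta_i)$ equal $R_i^{p/(p+2)}$. Apply Theorem 3.1(a) and Proposition 3.2, and sum.

(b) Put $N_i=R_i/\kappa$. If $N_i^{p/2}\le\kappa$, Theorem 3.1(b) costs $\mathcal O_p(\sqrt\kappa+\sqrt\kappa N_i^{p/4}\log^2(2+R))$. Otherwise $\kappa\le R_i^{p/(p+2)}$, and the phase from (a) absorbs its additive $\kappa$.

(c) Put $N_i=\ell D^2/\Delta_i$ and use Lemma 2.2. If $N_i\le\kappa$, Theorem 3.1(b) with $\mathcal B=B(0,D)$ costs $\mathcal O(\sqrt{\kappa(1+N_i)})$. Otherwise Theorem 3.1(a) with $\delta^2=D^2/\sqrt{\kappa N_i}$ costs $\mathcal O(\sqrt{\kappa N_i})$. ∎

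## Appendix B: Bounds on the Cutting Number

If $\delta\ge D$, then $\mathsf M(\mathcal Y,\delta)=1$. We may therefore assume $\delta<D\le a$.

### B.1 Proposition 3.2 for $p\ge1$

The next lemma adapts the minimax and symmetrization argument of [10] to the cutting game. Its counting step is a Sauer–Shelah recursion for trees, as in [17].

**Lemma B.1.** *With $T=\mathsf M(\mathcal Y,\delta)-1$,*
$$T\le\frac{2\log_2(T+1)}\delta\int_{\delta/2}^D\mathsf d(\mathcal Y,s)\,ds.$$

*Proof. Step 1: a random adversary.* Suppose $\mathsf M(K,\delta)\ge j+1$ with $j\ge1$. Every $c\in K$ admits a reply of cutting number at least $j$. Separating this reply from $B(c,\delta)$ gives an affine $h$ with unit gradient such that
$$h(c)>\delta,\qquad \mathsf M(K\cap\{h\le0\},\delta)\ge j.$$
Finitely many of the open sets $\{h>\delta\}$ cover $K$. By $(\star)$, there is a finitely supported distribution on such functions with $\mathbb Eh(y)\ge\delta$ for all $y\in K$.

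Start from $K_0=\mathcal Y$. In round $t=1,\dots,T$, draw two independent functions from the distribution for $K_{t-1}$ with $j=T+1-t$. A fair coin labels one of them $h_t$ and the other $h_t'$. Set $K_t=K_{t-1}\cap\{h_t\le0\}$.

Then $K_T\neq\emptyset$. Choose $y^*\in K_T$ as a function of $h_1,\dots,h_T$. Conditionally on these functions, $h'_t$ still has the distribution used in round $t$. Thus $\mathbb Eh'_t(y^*)\ge\delta$. Also $h'_t\le D$ on $\mathcal Y$, because it is nonpositive somewhere in $\mathcal Y$. With $Z(s)=\#\{t:h'_t(y^*)\ge s\}$, we obtain
$$T\delta\le\frac{T\delta}2+\int_{\delta/2}^D\mathbb EZ(s)\,ds.\tag{5}$$

*Step 2: counting.* Fix $s$. For $A\subset\mathcal Y$, define
$$H_t(A)=\max\big\{2^{\#\{j>t\,:\,h'_j(y)\ge s\}}:\ y\in A,\ h_j(y)\le0\text{ for all }j>t\big\},$$
where an empty maximum is zero. Let $\Phi_t(d)=\sum_{i=0}^d\binom{T-t}i$, so that $\Phi_t(-1)=0$. We claim that, given the first $t$ rounds, $\mathbb EH_t(A)\le\Phi_t(\mathsf d(A,s))$ for every $A$ determined by those rounds.

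The claim is clear for $t=T$ and for empty $A$. For the backward induction step, let $d=\mathsf d(A,s)$. Condition on the two functions $h^0,h^1$ drawn in round $t+1$. Put $A^i=A\cap\{h^i\le0\}$ and $C^i=A\cap\{h^i\ge s\}$. If the coin selects $h_{t+1}=h^i$, then
$$H_t(A)=\max\{H_{t+1}(A^i),\,2H_{t+1}(A^i\cap C^{1-i})\}\le H_{t+1}(A^i)+H_{t+1}(C^{1-i}).$$
For each $i$, one of $A^i$ and $C^i$ has dimension at most $d-1$, and the other at most $d$. Averaging over the coin gives the bound $\Phi_{t+1}(d)+\Phi_{t+1}(d-1)=\Phi_t(d)$. This proves the claim.

It follows that $\mathbb E2^{Z(s)}\le(T+1)^{\mathsf d(\mathcal Y,s)}$. Jensen's inequality and (5) finish the proof. ∎

For $p\ge1$ and $s\ge\delta/2$, condition (2) gives $\mathsf d(\mathcal Y,s)\le(2a/\delta)^p\,\delta/(2s)$. Lemmas B.1 and 2.2 then yield
$$\mathsf M(\mathcal Y,\delta)\le1+(2a/\delta)^p\log(2a/\delta)\log_2(1+a^2/\delta^2).$$

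### B.2 Proposition 3.2 for $p<1$

Here large scales dominate the integral above, so we use a smoothed center-of-gravity method. Its potential is the Wills functional
$$W(K)=(2\pi)^{-m/2}\int_{\mathbb R^m}e^{-\operatorname{dist}(z,K)^2/2}\,dz.$$
It is subadditive under unions and is at least 1 on nonempty sets. Estimating it through coverings and local widths follows [20]. We use the following published facts.

- **(F1)** A log-concave real random variable with variance $\sigma^2>0$ has density at most $1/\sigma$. It is at most its mean with probability at least $1/e$ [21].
- **(F2)** For compact convex $K$, $\log W(K)\le w(K)$ (McMullen; see [22]).
- **(F3)** For an origin-symmetric compact convex $K\subset\mathbb R^m$, $w(K)\le C\sum_{k=1}^mk^{-1/2}\log(1+k)\,v_k(K)$. Here $v_k(K)$ is the largest radius of a $k$-dimensional ball whose volume equals that of some $k$-dimensional orthogonal projection of $K$ (Milman–Pisier [23]; see also [24]).
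- **(F4)** If $K$ contains $N$ points at mutual distances at least $r$, then $r\sqrt{\log N}\le Cw(K)$ (Sudakov). A convex body $L\subset\mathbb R^k$ satisfies $\operatorname{vol}(L-L)\le4^k\operatorname{vol}(L)$ (Rogers–Shephard). See [25] for both.

**Lemma B.2.** *For nonempty compact convex $K$, $\ \mathsf M(K,\delta)\le1+25\log W(3K/\delta)$.*

*Proof.* Rescale so that $\delta=3$. Let $Z$ have density proportional to $e^{-V}$, where $V=\frac12\operatorname{dist}(\cdot,K)^2$. The function $V$ is convex, and $\nabla V(z)=z-\Pi_Kz$ is 1-Lipschitz. Integration by parts gives $\mathbb E\nabla V(Z)=0$ and $\mathbb E(\partial_uV)^2=\mathbb E\partial_u^2V\le1$ for unit $u$. Play $c=\mathbb EZ=\mathbb E\Pi_KZ\in K$.

Let $K'$ be a nonempty reply. Some unit $u$ satisfies $\langle u,y-c\rangle\ge3$ on $K'$. By (F1) and Chebyshev's inequality, with probability at least $1/e-1/4$ we have both $\langle u,Z-c\rangle\le0$ and $|\partial_uV(Z)|\le2$. On this event $\langle u,\Pi_KZ-c\rangle\le2$. So every $y\in K'$ satisfies
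$$\|Z-y\|^2\ge\|Z-\Pi_KZ\|^2+\|\Pi_KZ-y\|^2\ge\operatorname{dist}(Z,K)^2+1.$$
Therefore $W(K')/W(K)\le1-(1/e-1/4)(1-e^{-1/2})\le e^{-1/25}$. Since $W\ge1$ until the set is empty, the lemma follows. ∎

*Step 1: volumes of projections.* A convex body of volume $V$ in $\mathbb R^k$ has a direction in which its uniform distribution has standard deviation $\sigma\ge V^{1/k}/\sqrt{2\pi e}$. This holds because Gaussians maximize entropy for a given covariance. By (F1), the lower and upper quartiles in this direction are at least $\sigma/2$ apart. They cut off two convex caps of volume $V/4$.

Apply this splitting for $k$ generations to a $k$-dimensional projection of $\mathcal Y$ with volume $V>0$. All pieces have volume at least $4^{-k}V$. Taking preimages gives $\mathsf d(\mathcal Y,V^{1/k}/34)\ge k$, so (2) implies $V^{1/k}\le34ak^{-1/p}$. The unit ball in $\mathbb R^k$ has volume at least $(2/\sqrt k)^k$. With $r_k=ak^{1/2-1/p}$, (F4) now gives $v_k(\mathcal Y-\mathcal Y)\le68r_k$.

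*Step 2: local widths.* For $y\in\mathcal Y$, the set $\mathcal Y\cap B(y,r_n)$ lies in a translate of $(\mathcal Y-\mathcal Y)\cap B(0,r_n)$. By (F3) and $1/p>1$,
$$w(\mathcal Y\cap B(y,r_n))\le C\sum_{k\ge1}\frac{\log(1+k)}{\sqrt k}\min\{r_n,68r_k\}\le C_p\,r_n\sqrt n\log(1+n).\tag{6}$$

*Step 3: covering.* By (F4) and (6), a maximal $r_{2n}$-separated subset of $\mathcal Y\cap B(y,r_n)$ has at most $\exp(C_pn\log^2(1+n))$ points. Start from $r_1=a\ge D$ and iterate. For $n$ a power of two, this covers $\mathcal Y$ by $\exp(C_pn\log^2(1+n))$ sets of the form in (6).

Choose a power of two with $(a/\delta)^p\le n<2(a/\delta)^p$. Then $r_n\sqrt n\le n\delta$. Subadditivity and (F2) give $\log W(3\mathcal Y/\delta)\le C_pn\log^2(1+n)$. Lemma B.2 completes the proof of Proposition 3.2. ∎

### B.3 Proof of Lemma 3.6

Take a tree of depth $d$ at scale $s$. One ball contains at least $2^d/N$ leaves. Choose one of these leaves uniformly, and let $\pi_t$ be the conditional probability of the first branch at depth $t$. The conditional means of the leaf form a martingale of total variance at most $r^2$. Hence $s^2\sum_t\mathbb E\pi_t(1-\pi_t)\le r^2$.

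Binary entropy in bits is at most $2\sqrt{\pi(1-\pi)}$. The chain rule and the Cauchy–Schwarz inequality give
$$d-\log_2N\le2\sqrt d\,r/s\le d/2+2r^2/s^2.$$
For the second claim, $\mathsf d(K,s)=0$ if $s>2b$. Otherwise $n=\lceil(b/s)^p\rceil$ gives $\mathsf d(K,s)\le6n\le30(b/s)^p$. ∎

## Appendix C: The Lower Bound

**Proof of Theorem 3.4.** We use the chain and resisting oracle of [4, 26]. Since $\mathcal Y$ need not be rotation invariant, we extract the dual directions from a tree.

Translate so that $y_0=0\in\mathcal Y$. Put $n=T+1$, $\beta=s/4$ and $\gamma=s/(16n)$. Write $(x_t,y_t)$ for the $t$-th query when $t\le T$, padding with extra queries if needed. Write $y_n$ for the dual output.

*Step 1: dual directions.* Fix a tree of depth $d$ at scale $s$. We maintain a set $S$ of its leaves and a subspace $E$ with an orthonormal basis. The invariant is that each basis functional varies by at most $\gamma$ on $S$. Initially $S$ contains all leaves and $E=\{0\}$. Whenever a basis vector is added, we keep only the leaves in its most populated interval of length $\gamma$. This divides $|S|$ by at most $\lceil D/\gamma\rceil$.

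On receiving $y_t$, enlarge $E$ to contain it. Descend the tree, always entering a child with at least as many members of $S$ as its sibling. If $|S|\ge2$, the $d$ bypassed siblings contain $|S|-1\ge|S|/2$ members in total. So at some node both children contain at least $|S|/(2d)$ members. Call these sets $S^+$ and $S^-$, and let $u$ be the unit vector separating them.

For $y\in S^+$ and $y'\in S^-$, we have $\langle u,y-y'\rangle\ge s$ and $\|\Pi_E(y-y')\|\le\gamma\sqrt{2n}\le s/2$. Thus the normalized projection of $u$ onto $E^\perp$ separates the two sets by at least $s/2$. After choosing its sign, we get a unit vector $v_t\perp E$ with $\langle v_t,\cdot\rangle\ge\beta$ on one of the sets. Keep that set and add $v_t$ to the basis. Then define
$$\zeta_t=\min_{y\in S}\langle v_t,y\rangle\ge\beta,\qquad \tilde v_t=(\beta/\zeta_t)v_t.$$

A full round divides $|S|$ by at most $2d\lceil D/\gamma\rceil^2\le(9dD/s)^3$, since $n\le d$ and $s\le D$. By the hypothesis on $T$, at least $2d$ leaves remain before each descent, and some leaf $y^*$ survives all $n$ rounds. The vectors $\tilde v_t$ are orthogonal and have norm at most one. They also satisfy
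$$\tilde v_t\perp y_1,\dots,y_t,\qquad|\langle\tilde v_t,y^*\rangle-\beta|\le\gamma.\tag{7}$$

*Step 2: the instance.* Fix a unit vector $e_1\in\mathbb R^{2d}$. At query $t$, choose a unit vector $e_{t+1}$ orthogonal to $e_1,\dots,e_t,x_1,\dots,x_t$. Set $e_{n+1}=0$ and
$$A=\frac\ell2\sum_{j=1}^n(e_j-e_{j+1})\tilde v_j^\top,\qquad b=\frac{\ell\beta}2e_1,\qquad f(x,y)=\frac\mu2\|x\|^2+\langle x,Ay-b\rangle.$$
Since $\|A\|\le\ell$, both assumptions hold. At the origin, $\Delta_0=\|b\|^2/(2\mu)\le\ell^2D^2/\mu$.

By orthogonality, $Ay_t$ involves only the terms $j<t$, and $A^\top x_t$ only the terms $j\le t$. Each query can therefore be answered from vectors already chosen, consistently with the final $f$.

*Step 3: the gap.* We have
$$Ay-b=\frac\ell2\sum_{j=1}^n(\langle\tilde v_j,y\rangle-\beta)(e_j-e_{j+1}).$$
By (7), $\|Ay^*-b\|\le\ell\gamma\sqrt n=\ell\beta/(4\sqrt n)$. Since $\tilde v_n\perp y_n$, we also have $\langle e_1+\dots+e_n,Ay_n-b\rangle=-\ell\beta/2$. Hence $\|Ay_n-b\|\ge\ell\beta/(2\sqrt n)$.

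The dual function is $-\|Ay-b\|^2/(2\mu)$. The gap is at least the difference between its values at $y^*$ and $y_n$, which is at least
$$\frac{\ell^2\beta^2}{2\mu n}\Big(\frac14-\frac1{16}\Big)=\frac{3\ell^2s^2}{512\mu n}\ge\frac{\ell^2s^2}{171\mu n}.\qquad∎$$

**Proof of Corollary 3.5.** Take $d=\lceil\theta R^{p/(p+2)}\rceil$. Since $D\le a$, we have $\log_2(9dD/s)=\mathcal O(\log(2+R))$. If $T$ violates the hypothesis of Theorem 3.4, the claim follows. Otherwise that theorem gives $T+1\ge\ell^2s^2/(171\mu\epsilon)=R^{p/(p+2)}/171$. ∎

## Appendix D: Proof of Corollary 4.1

Each subproblem satisfies Assumptions 1 and 2 with modulus $\ell$ and smoothness $3\ell$. Let $x_t^*$ minimize the $\ell$-strongly convex function $g+\ell\|\cdot-x_t\|^2$ on $\mathcal X$. Then $\nabla\varphi(x_t)=2\ell(x_t-x_t^*)$. The gap guarantee and strong convexity give
$$g(x_{t+1})+\ell\|x_{t+1}-x_t\|^2\le\varphi(x_t)+\bar\epsilon\le g(x_t)-\frac{\|\nabla\varphi(x_t)\|^2}{8\ell}+\bar\epsilon.$$
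Summing yields $\mathbb E\|\nabla\varphi(\hat x)\|^2\le8\ell(G/T+\bar\epsilon)\le\epsilon^2$.

It also yields $\ell\sum_t\|x_{t+1}-x_t\|^2\le2T\bar\epsilon$, so $\|x_t-x_0\|\le T\epsilon/\ell$. Both partial gradients at $(x_t,y_0)$ thus have norm at most $H=\|\nabla f(x_0,y_0)\|+T\epsilon$. Every initial spread is at most $H^2/(2\ell)+HD$. Apply Theorem 3.3(a) to each of the $T$ subproblems, with $\kappa=3$ and $R=144\ell^2a^2/\epsilon^2$. ∎
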